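\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lfdr}{\ell\mathrm{FDR}}
\newcommand{\dist}{\operatorname{dist}}

\title{Minimax estimation of the alternative density in a multiple testing setup. Application to the local false discovery rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ independent $p$-values with density $\theta+(1-\theta)f$, where the proportion $\theta$ and the $\beta$-Hölder density $f$ are unknown. Nguyen and Matias bounded the pointwise quadratic risk of an estimator of $f$ by a term of order $n^{-2\beta/(2\beta+1)}$ plus the error of a preliminary estimator of $\theta$. They left open the uniformity of the rate and the lower bound. We settle both questions. If $\min f=0$ and $f$ vanishes on an unknown set of measure at least $\lambda\ge0$, the minimax risk is of order
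\[
N^{-\frac{2\beta}{2\beta+1}}+\Big(\frac{\log N}{N}\Big)^{\frac{2\beta}{2\beta+1}}
\min\Big\{1,\frac{\log(e/\lambda)}{\log N}\Big\}^4,\qquad N=n(1-\theta)^2 .
\]
Here $\lambda$ may tend to $0$ and $\theta$ may tend to $1$. A single randomly weighted kernel estimator attains this rate without knowing either of them. The same estimator has no logarithmic loss when the sublevel sets of $f$ satisfy a doubling condition, which allows isolated zeros at unknown locations. We also obtain the minimax rate for the local false discovery rate.
\end{abstract}

\noindent{\it Key words and phrases: kernel estimation; local false discovery rate; minimax rate; moment matching; multiple testing; $p$-values; semiparametric mixture model.}

\section{Introduction}

When many independent hypotheses are tested, their $p$-values $X_1,\dots,X_n$ are commonly modelled as an independent sample from the density
\begin{equation}\label{eq:model}
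g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1].
\end{equation}
A proportion $\theta$ of the null hypotheses are true and give uniform $p$-values. The others give $p$-values with an unknown density $f$. The two parameters determine the local false discovery rate $\lfdr(x)=\theta/g(x)$ of \citet{Efron}, which is the posterior probability that a null hypothesis with $p$-value $x$ is true.

The pair $(\theta,f)$ is identifiable only under a restriction. The purity condition $\min f=0$ of \citet{GW} excludes no continuous density $g\not\equiv1$: each has exactly one such representation, with $\theta=\min g$. Stronger conditions in use are that $f(1)=0$ \citep{Langaas,Neuvial} or that $f$ vanishes on an interval \citep{CR,NMb}.

Following a proposal of \citet{Robin}, \citet{NMa} studied a kernel estimator of $f$ whose weights are estimated posterior probabilities. Their Theorem~1 bounds its maximal pointwise quadratic risk, over $\theta\in[\delta,1-\delta]$ and a Hölder class $\Sigma(\beta,L)$, by
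\begin{equation}\label{eq:NM}
C_1\sup_{\theta,f}\big(\esp_{\theta,f}|\hat\theta_n-\theta|^4\big)^{1/2}+C_2\,n^{-\frac{2\beta}{2\beta+1}},
\end{equation}
where $\hat\theta_n$ is a strongly consistent preliminary estimator. The first term cannot tend to zero on the whole of $\Sigma(\beta,L)$, since $\theta$ is not identifiable there. Their corollary gives the rate $n^{-2\beta/(2\beta+1)}$ at a fixed parameter where $\hat\theta_n$ converges fast enough, and the estimators they cite for this purpose require $f$ to vanish on an interval. They point out that neither a uniform rate nor a lower bound is established. Later, \citet{Chagny} obtained the rate $(\log n/n)^{2\beta/(2\beta+1)}$ with $\beta$ unknown, when $f$ vanishes on a known interval adjacent to $1$. For optimality they refer to the lower bound for direct observations from $f$. To our knowledge, the minimax risk in model~\eqref{eq:model} has not been determined.

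We determine it up to constants, as a function of $n$, of $1-\theta$ and of the measure $\lambda$ of the zero set of $f$. No preliminary estimator is assumed. For $\theta\in[\delta,1-\delta]$, the rate $n^{-2\beta/(2\beta+1)}$ is uniformly attainable if and only if
\begin{equation}\label{eq:threshold}
\log(1/\lambda)=O\big((\log n)^{\frac{3\beta+2}{4\beta+2}}\big).
\end{equation}
Our estimator also has this rate when $f(1)=0$, and when $f$ has finitely many zeros of finite order. Under purity alone the minimax rate is $(\log n/n)^{2\beta/(2\beta+1)}$, and no faster rate can hold at every fixed parameter.

The main difficulty is to estimate $\min g$, and several ideas come from related problems. The logarithmic loss at $\lambda=0$ is the one known for the maximum of a signal in white noise \citep{Lepski93}. Locating an extremum on one half of the sample and evaluating it on the other is the double estimator of \citet{Hasselt}. The closest work in method is that of \citet{CDRV}, who estimate the smallest mean of a Gaussian vector when it is shared by a given fraction of the coordinates. From them we take the inversion of Chebyshev-type tests inside a pilot interval. Like theirs, our lower bound uses the moment matching method of \citet{LNS} and \citet{JN}. A formal application of their rate to binned $p$-values gives only the exponent $3/4$ in~\eqref{eq:threshold}. Polynomial approximation at a single bandwidth leaves a similar logarithmic gap for the $\mathbb L_1$ norm of a Hölder function \citep[see][]{HJM}. We avoid this loss by combining all fine bandwidths in a power series, which we then extrapolate analytically.

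Section~\ref{sec:proc} describes the estimators and Section~\ref{sec:results} states the risk bounds. Section~\ref{sec:lfdr} treats the local false discovery rate. Proofs are in Section~\ref{sec:proofs}, except for three technical lemmas proved in Appendix~\ref{sec:app}.

\section{Procedures to estimate the density $f$}\label{sec:proc}

Fix $\beta,L>0$ and $\delta\in(0,1/2)$. Let $l$ be the largest integer strictly below $\beta$, and put
\[
\gamma=\frac1{2\beta+1},\qquad b=(l+1)^2,\qquad B=b(1+2L).
\]
For $y>1$, write $r_y=y^{-\beta\gamma}$ and $\psi_y=(\log y/y)^{\beta\gamma}$. Lebesgue measure is denoted by $|\cdot|$, and $\mu$ is Lebesgue measure on $[0,1]$ plus a unit mass at $1$.

\subsection{Kernels and bandwidths}

Divide $[0,1]$ into $k$ intervals of equal length, called cells. Let $K_k(x,u)$ be the kernel of the orthogonal projection onto the functions that are polynomials of degree at most $l$ on each cell. These kernels need no boundary correction. Set
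\[
K_kg(x)=\int_0^1K_k(x,u)g(u)\,du,\qquad \hat g_k(x)=\frac1n\sum_{i=1}^nK_k(x,X_i).
\]
The construction uses a number $p\ge2n^{-1/2}$, which stands for the order of magnitude of $1-\theta$ and is chosen from the data in Section~\ref{sec:rwk}. Given $p$, let
\begin{gather*}
\nu=np^2,\qquad J=[\max(\delta,1-p),1],\qquad m=\lceil\nu^\gamma\rceil,\qquad M=\lceil(\nu/\log\nu)^\gamma\rceil,\\
\sigma=\frac{p\,r_\nu}6,\qquad \zeta=p\,\psi_\nu,\qquad \eta=\frac{A\zeta}{\log^2\nu},\qquad
D=\Big\lfloor\frac\gamma8\log_2\nu\Big\rfloor .
\end{gather*}
Here $A\ge1$ is a large constant depending only on $\beta$ and $L$. It is fixed in the proofs of Propositions~\ref{prop:Lambda} and~\ref{prop:test}.

\subsection{Estimation of $\theta$}

We build two estimators. Neither of them underestimates $\theta$ by much, so we can use the smaller one.

\paragraph*{A soft minimum.}
Let $\hat g'$ and $\hat g''$ be the versions of $\hat g_m$ computed from the first $\lfloor n/2\rfloor$ observations and from the remaining ones. We define $\hat\theta_1$ as the point of $J$ nearest to
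\[
\frac{\int\hat g''e^{-\hat g'/\sigma}\,d\mu}{\int e^{-\hat g'/\sigma}\,d\mu}.
\]

\paragraph*{Inversion of tests.}
The entire function $\Phi(w)=\cos\sqrt w=\sum_{k\ge0}(-w)^k/(2k)!$ is bounded by $1$ on $[0,\infty)$, while $\Phi(-y)=\cosh\sqrt y$ for $y\ge0$. Hence
\[
\Lambda(t)=\int_0^1\Phi\Big(\frac{g(x)-t}{\eta}\Big)dx
\]
is at most $1$ for $t\le\theta$. It becomes large once $g$ is sufficiently below $t$, even on a small set.

To estimate $\Lambda(t)$, let $\Phi_n$ be the Taylor polynomial of $\Phi$ of degree $n$ at $0$, and write
\[
P_t(y)=\Phi_n\Big(\frac{y-t}\eta\Big)=\sum_{k=0}^na_k(t)y^k .
\]
For complex $z$ with $|z|<1/2$, define
\begin{align*}
W_z(x,u)&=(1-z)\sum_{j\ge0}z^jK_{2^jM}(x,u),\\
\hat F_t(z)&=\sum_{k=0}^na_k(t)\binom nk^{-1}\sum_{\#S=k}\int_0^1\prod_{i\in S}W_z(x,X_i)\,dx,
\end{align*}
where $S$ runs over subsets of $\{1,\dots,n\}$. The statistic $\hat F_t(z)$ has small variance when $|z|=1/4$. Its mean extends analytically beyond $z=1$, where the smoothing bias vanishes. We therefore set
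\[
\hat\Lambda(t)=\sum_{j=0}^D\frac{\hat F_t^{(j)}(0)}{j!}.
\]
This real number involves only the kernels $K_{2^jM}$ with $j\le D$.

Let $\tilde\theta=\inf_x\hat g_M(x)$. Take the smallest
\[
t\in\eta\mathbb Z\cap J\cap[\tilde\theta-A\zeta,\tilde\theta+A\zeta]\quad\text{such that}\quad\hat\Lambda(t)>2,
\]
or take $\tilde\theta+A\zeta$ if there is no such $t$. Let $\hat\theta_2$ be the point of $J$ nearest to this value. Our estimator of $\theta$ is $\hat\theta=\min(\hat\theta_1,\hat\theta_2)$.

\subsection{A randomly weighted kernel estimator}\label{sec:rwk}

As in \citet{Robin} and \citet{NMa}, each observation is weighted by an estimate of the probability that it comes from $f$. We define $\hat f(x)$ as the point of $[0,B]$ nearest to
\begin{equation}\label{eq:rwk}
\frac{\sum_i\hat\tau_iK_m(x,X_i)}{\max\{\sum_i\hat\tau_i,\ np/6\}},
\qquad\text{where}\quad\hat\tau_i=1-\frac{\hat\theta}{\max\{\delta,\hat g_m(X_i)\}}.
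\end{equation}

It remains to choose $p$. Let $m_0$ be the smallest positive integer with $2bLm_0^{-\beta}\le1/4$. We use $p=\hat p$, the smallest number of the form $2^j$, $j\in\mathbb Z$, such that
\[
\hat p\ge2\max\Big\{1-\inf_x\hat g_{m_0}(x),\ n^{-1/2}\Big\}.
\]
The resulting pair $(\hat\theta,\hat f)$ depends only on the data and on $(\beta,L,\delta)$.

\section{Mathematical properties of the procedures}\label{sec:results}

\subsection{Upper bound}

\begin{defi}
The class $\Sigma(\beta,L)$ consists of the densities $f$ on $[0,1]$ that are $l$ times differentiable and satisfy $|f^{(l)}(x)-f^{(l)}(y)|\le L|x-y|^{\beta-l}$ for all $x,y$. For $\lambda\in[0,1)$ and $\Gamma>1$, let
\begin{align*}
\F_\lambda&=\{f\in\Sigma(\beta,L):\ \min f=0,\ |\{f=0\}|\ge\lambda\},\\
\mathcal G_\Gamma&=\{f\in\F_0:\ \mu(f\le2u)\le\Gamma\,\mu(f\le u)\text{ for all }u>0\}.
\end{align*}
\end{defi}

Thus $\F_0$ is the class of all pure Hölder densities. Any $f\in\F_0$ with $f(1)=0$ lies in $\mathcal G_2$, and $\F_\lambda\subset\mathcal G_{2/\lambda}$ for $\lambda>0$. If $f\in\F_0$ has finitely many zeros $x_j$, and $f(x)\asymp|x-x_j|^{k_j}$ near each of them, then $f\in\mathcal G_\Gamma$ for some $\Gamma$.

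Write $\alpha=1-\theta$ and $N=n\alpha^2$. Define
\[
\rho_N(\lambda)=\psi_N\min\Big\{1,\frac{\log(e/\lambda)}{\log N}\Big\}^2\quad(0<\lambda\le1),\qquad \rho_N(0)=\psi_N .
\]
The errors of $\hat\theta_1$ and $\hat\theta_2$ are governed respectively by
\[
s_N(f)=\Big(\frac{\int f^2e^{-f/r_N}d\mu}{\int e^{-f/r_N}d\mu}\Big)^{1/2},
\qquad
e_N(f)=\inf_{u\ge0}\Big\{u+\rho_N\big(|\{f\le u\}|\big)\Big\}.
\]

\begin{thm}\label{thm:upper}
There is a constant $C=C(\beta,L,\delta)$ such that, for all $\theta\in[\delta,1)$, all $f\in\F_0$ and all $n$ with $N\ge3$,
\[
\sup_{x\in[0,1]}\esp_{\theta,f}|\hat f(x)-f(x)|^2+\frac{\esp_{\theta,f}|\hat\theta-\theta|^2}{(1-\theta)^2}\le C\,\Delta_N(f)^2,
\]
where $\Delta_N(f)=r_N+\min\{s_N(f),e_N(f)\}$. Moreover, $\Delta_N(f)\le r_N+\rho_N(\lambda)$ on $\F_\lambda$, and $\Delta_N(f)\le C_\Gamma\,r_N$ on $\mathcal G_\Gamma$, where $C_\Gamma$ depends only on $\Gamma$.
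\end{thm}

The proof is in Section~\ref{sec:pf1}. It first reduces the risk of $\hat f$ to that of $\hat\theta$, and then bounds the positive and negative errors of $\hat\theta_1$ and $\hat\theta_2$ separately.

\subsection{Lower bound and minimax rates}

The classes $\F_\lambda$ can be empty when $L$ is small. For the lower bounds we fix $\bar\lambda\in(0,1)$ and make the following assumption, which holds for every large enough $L$.

\paragraph*{(H)} For some $L_0<L$, there is a density $f_0\in\Sigma(\beta,L_0)$ that vanishes on a closed interval of length greater than $\bar\lambda$.

\begin{thm}\label{thm:lower}
Assume \textbf{(H)}. There are $c,N_0>0$, depending only on $\beta,L,\delta,\bar\lambda$, with the following property. Let $\theta_0\in[\delta,1)$, $\alpha_0=1-\theta_0$, $N=n\alpha_0^2\ge N_0$ and $\Theta=[\theta_0-\alpha_0\psi_N,\theta_0]$. Then, for every $\lambda\in[0,\bar\lambda]$ and every estimator $\tilde f$,
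\[
\sup_{x\in[0,1]}\ \sup_{\theta\in\Theta}\ \sup_{f\in\F_\lambda}\esp_{\theta,f}|\tilde f(x)-f(x)|^2\ge c\,\{r_N+\rho_N(\lambda)\}^2 .
\]
\end{thm}

Consider now the risk used by \citet{NMa}, and let
\[
\mathcal R_n(\F)=\inf_{\tilde f}\ \sup_{x\in[0,1]}\ \sup_{\theta\in[\delta,1-\delta]}\ \sup_{f\in\F}\esp_{\theta,f}|\tilde f(x)-f(x)|^2 .
\]

\begin{cor}\label{cor:minimax}
Assume \textbf{(H)}. As $n\to\infty$, uniformly in $\lambda\in[0,\bar\lambda]$ and for each fixed $\Gamma\ge2/\bar\lambda$,
\begin{align*}
\mathcal R_n(\F_\lambda)&\asymp n^{-\frac{2\beta}{2\beta+1}}+\Big(\frac{\log n}n\Big)^{\frac{2\beta}{2\beta+1}}\min\Big\{1,\frac{\log(e/\lambda)}{\log n}\Big\}^4,\\
\mathcal R_n(\mathcal G_\Gamma)&\asymp n^{-\frac{2\beta}{2\beta+1}},
\end{align*}
and $\hat f$ attains all these rates. In particular, for $\lambda=\lambda_n$ we have $\mathcal R_n(\F_\lambda)=O(n^{-2\beta/(2\beta+1)})$ if and only if \eqref{eq:threshold} holds.

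If $[\delta,1-\delta]$ is replaced by $[1-2\alpha_n,1-\alpha_n]$, where $\alpha_n\le1/4$ and $n\alpha_n^2\to\infty$, the same rates hold with $n\alpha_n^2$ in place of $n$.
\end{cor}

The logarithmic loss on $\F_0$ persists when the parameter is held fixed. So the conclusion of Corollary~1 in \citet{NMa} cannot hold at all pure densities, whichever estimator is used.

\begin{cor}\label{cor:fixed}
Assume \textbf{(H)}. For any estimators $\tilde f_n$ and any positive sequence $v_n=o(\psi_n)$, there is a fixed pair $(\theta,f)\in[\delta,1-\delta]\times\F_0$ such that
\[
\limsup_{n\to\infty}\ v_n^{-2}\sup_{x\in[0,1]}\esp_{\theta,f}|\tilde f_n(x)-f(x)|^2=\infty .
\]
\end{cor}

The estimator $\hat f$ uses the value of $\beta$. When $\beta$ is unknown, a routine application of the method of \citet{Lepski91} extends the rate of \citet{Chagny} to all pure densities. By Corollary~\ref{cor:minimax}, this rate is minimax on $\F_0$ under \textbf{(H)}, so adaptation costs nothing in rate on that class.

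\begin{prop}\label{prop:adapt}
Given $\beta^*,L^*>0$, there is an estimator depending only on $(\beta^*,L^*,\delta)$ whose pointwise quadratic risk is $O(\psi_n^2)$ for every $\beta\le\beta^*$ and $L\le L^*$, uniformly in $x\in[0,1]$, $\theta\in[\delta,1-\delta]$ and $f\in\F_0$.
\end{prop}

\section{Estimation of the local false discovery rate}\label{sec:lfdr}

We estimate $\lfdr(x)$ by substitution:
\[
\widehat{\lfdr}(x)=\frac{\hat\theta}{\hat\theta+(1-\hat\theta)\hat f(x)} .
\]

\begin{cor}\label{cor:lfdr}
Under the conditions of Theorem~\ref{thm:upper},
\[
\sup_{x\in[0,1]}\esp_{\theta,f}|\widehat{\lfdr}(x)-\lfdr(x)|^2\le C(1-\theta)^2\Delta_N(f)^2 .
\]
Under those of Theorem~\ref{thm:lower}, the quadratic risk of any estimator of $\lfdr(x)$, maximized over $x\in[0,1]$ and $(\theta,f)\in\Theta\times\F_\lambda$, is at least $c\,\alpha_0^2\{r_N+\rho_N(\lambda)\}^2$.
\end{cor}

The threshold~\eqref{eq:threshold} therefore also applies to the local false discovery rate. All these results concern rates. The constants have not been optimized, and we make no claim about the numerical performance of the procedures.

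\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. For a random variable $Y$ we write $\|Y\|_2=(\esp|Y|^2)^{1/2}$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf1}

We need two lemmas, proved in Appendix~\ref{sec:app}. The first one is standard.

\begin{lem}\label{lem:kernel}
The kernel $K_k(x,u)$ is symmetric, integrates to $1$ in each variable, is bounded by $bk$ in absolute value, and vanishes unless $x$ and $u$ lie in the same cell. If $f\in\Sigma(\beta,L)$, then $f,g\le B$ and $\|K_kg-g\|_\infty\le2bL\alpha k^{-\beta}$. For every cell $I$ and every $y>0$,
\[
\pr\Big(\sup_I|\hat g_k-K_kg|>C\big(\sqrt{ky/n}+ky/n\big)\Big)\le Ce^{-y},
\]
where $C$ depends only on $l$ and $B$.
\end{lem}

\begin{lem}\label{lem:Phi}
For complex $w$ with $|w|\le n/2$ and for $0\le k\le n$,
\[
\frac{|\Phi_n^{(k)}(w)|}{k!}\le\frac{2\exp\sqrt{\dist(w,\mathbb R_+)}}{(2k)!},
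\qquad|\Phi_n(w)-\Phi(w)|\le\frac1{n!}.
\]
\end{lem}

In Propositions~\ref{prop:rwk}--\ref{prop:test}, we assume that $\theta\in[\delta,1)$, that $f\in\F_0$, that $N$ exceeds a large constant, and that $p$ is deterministic with
\begin{equation}\label{eq:p}
\alpha\le p\le6\alpha .
\end{equation}
Then $\theta\in J$ and $N\le\nu\le36N\le36n$. The rates $r$, $\psi$ and $\rho$ have the same order at $\nu$ as at $N$, and the definitions give
\begin{equation}\label{eq:scales}
\alpha m^{-\beta}\le6\sigma,\qquad\frac mn\le72\sigma^2,\qquad
\alpha M^{-\beta}\le\zeta,\qquad\frac Mn\le\frac{2\zeta^2}{\log\nu}.
\end{equation}
For a cell $I$ of length $1/m$, put $Y_I=\sup_I|\hat g_m-g|$. By Lemma~\ref{lem:kernel}, $Y_I/\sigma\le C(1+\sqrt y+\sigma y)$ with probability at least $1-Ce^{-y}$. Since $\sigma\le r_\nu$ is small, we get
\begin{equation}\label{eq:expmom}
\esp\exp(2Y_I/\sigma)\le C .
\end{equation}
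The same bound holds for $\hat g'$ and $\hat g''$.

The first step is the counterpart of~\eqref{eq:NM}. It requires only a second moment and no consistency.

\begin{prop}\label{prop:rwk}
If any statistic $\hat\theta$ with values in $[0,1]$ is used in~\eqref{eq:rwk}, then
\[
\sup_x\|\hat f(x)-f(x)\|_2\le C\big(r_N+\alpha^{-1}\|\hat\theta-\theta\|_2\big).
\]
\end{prop}

\begin{proof}
Let $I$ be the cell containing $x$, and set
\[
V(x)=\frac1n\sum_i\frac{K_m(x,X_i)}{\max\{\delta,\hat g_m(X_i)\}},\qquad
V_0(x)=\frac1n\sum_i\frac{K_m(x,X_i)}{g(X_i)} .
\]
Since $g\ge\delta$, the variable $V_0(x)$ has mean $1$ and variance at most $Cm/n$. The fraction of observations in $I$ equals $\int_I\hat g_m$, which is at most $(B+Y_I)/m$. Therefore
\[
|V(x)-V_0(x)|\le\delta^{-2}Y_I\cdot\frac1n\sum_i|K_m(x,X_i)|\le b\,\delta^{-2}Y_I(B+Y_I).
\]
By \eqref{eq:scales} and \eqref{eq:expmom}, $\|V(x)-1\|_2\le C\sigma$.

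Let $U(x)=n^{-1}\sum_i\hat\tau_iK_m(x,X_i)=\hat g_m(x)-\hat\theta V(x)$. As $\alpha f=g-\theta$, we obtain
\[
\|U(x)-\alpha f(x)\|_2\le C\sigma+\|\hat\theta-\theta\|_2 .
\]
We have $n^{-1}\sum_i\hat\tau_i=\int_0^1U$, and Minkowski's inequality gives the same bound for $\|\int_0^1U-\alpha\|_2$. Finally, since $p/6\le\alpha$ and $0\le f\le B$,
\[
|\hat f(x)-f(x)|\le\frac6p\Big(|U(x)-\alpha f(x)|+B\Big|\int_0^1U-\alpha\Big|\Big).\qedhere
\]
\end{proof}

\begin{prop}\label{prop:soft}
We have $\|(\theta-\hat\theta_1)_+\|_2\le C\alpha r_N$ and $\|(\hat\theta_1-\theta)_+\|_2\le C\alpha\{r_N+s_N(f)\}$.
\end{prop}

\begin{proof}
Projection onto $J$ can only reduce both errors, so we omit it. Let $Q$ and $\hat Q$ be the probability measures proportional to $e^{-g/\sigma}\mu$ and $e^{-\hat g'/\sigma}\mu$. Then
\[
\hat\theta_1-\theta=\alpha\int f\,d\hat Q+\int(\hat g''-g)\,d\hat Q .
\]
The first term is nonnegative. The second has second moment at most $C\sigma^2$, by Jensen's inequality, the independence of $\hat g''$ and $\hat Q$, and \eqref{eq:expmom}. This proves the first claim.

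Put $Z=(\hat g'-g)/\sigma$. Two applications of Jensen's inequality give
\[
\Big(\int f\,d\hat Q\Big)^2\le\frac{\int f^2e^{-Z}dQ}{\int e^{-Z}dQ}\le\int f^2e^{-Z}dQ\int e^Z\,dQ .
\]
By \eqref{eq:expmom} and the Cauchy--Schwarz inequality, $\esp\,e^{Z(y)-Z(x)}\le C$ for all $x,y$. So the right side has mean at most $C\int f^2dQ$.

Under the probability measure proportional to $e^{-af}\mu$, the mean of $f^2$ is nonincreasing in $a$, because its derivative is $-\operatorname{Cov}(f^2,f)\le0$. The measure $Q$ corresponds to $a=\alpha/\sigma\ge1/r_N$. Hence $\int f^2dQ\le s_N(f)^2$.
\end{proof}

The next proposition is the central step. Let $\kappa=\gamma\min(\beta,1)/32$.

\begin{prop}\label{prop:Lambda}
If $A$ is large enough, then $\|\hat\Lambda(t)-\Lambda(t)\|_2\le C\nu^{-\kappa}$ for all $t\in J$ with $t\le\theta+\zeta$.
\end{prop}

\begin{proof}
\emph{Analytic extension of the mean.}
The series defining $W_z$ converges uniformly in $(x,u)$, and locally uniformly in $|z|<1/2$. So $\hat F_t$ is analytic in this disc. The mean of $W_z(x,X_1)$ is
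\[
G_z(x)=g(x)+(1-z)\sum_{j\ge0}z^j\,(K_{2^jM}g-g)(x),
\]
and by independence the mean of $\hat F_t(z)$ is
\[
F_t(z)=\int_0^1P_t(G_z(x))\,dx .
\]
By Lemma~\ref{lem:kernel}, these two formulas define analytic functions in the larger disc $|z|<2^\beta$, and $G_1=g$. Let $R=2^{\beta/2}$. By \eqref{eq:scales}, $\|G_z-g\|_\infty\le C_1\zeta$ for $|z|\le R$, where $C_1=C_1(\beta,L)$.

For $|z|\le R$, put $w=(G_z(x)-t)/\eta$. Since $g-t\ge-\zeta$,
\[
\dist(w,\mathbb R_+)\le(C_1+1)\frac\zeta\eta=\frac{C_1+1}A\log^2\nu\le\kappa^2\log^2\nu
\]
as soon as $A\ge(C_1+1)/\kappa^2$. Also $|g-t|\le|g-1|+p\le Cp$. Thus $|w|\le C\psi_\nu^{-1}\log^2\nu\le\nu/72\le n/2$ for large $N$. Lemma~\ref{lem:Phi} yields
\begin{equation}\label{eq:der}
\frac{|P_t^{(k)}(G_z(x))|}{k!}\le\frac{2\nu^\kappa}{\eta^k(2k)!},\qquad0\le k\le n,\quad|z|\le R .
\end{equation}

\emph{Bias.}
Write $T_DF=\sum_{j\le D}F^{(j)}(0)/j!$, so that $\hat\Lambda(t)=T_D\hat F_t$. We use \eqref{eq:der} with $k=0$, Cauchy's inequalities on $|z|=R$, and the second part of Lemma~\ref{lem:Phi}:
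\begin{equation}\label{eq:bias}
\begin{split}
|T_DF_t-\Lambda(t)|&\le|T_DF_t-F_t(1)|+\frac1{n!}\le\frac{2\nu^\kappa R^{-D}}{R-1}+\frac1{n!}\\
&\le C\nu^{\kappa-\beta\gamma/16}+\frac1{n!}\le C\nu^{-\kappa}.
\end{split}
\end{equation}

\emph{Variance.}
Fix $z$ with $|z|=1/4$. Then $|W_z|\le3bM$, and $W_z(x,u)=0$ unless $x$ and $u$ lie in the same cell of length $1/M$. For $1\le k\le n$, let
\[
H_k(u_1,\dots,u_k)=\int_0^1\frac{P_t^{(k)}(G_z(x))}{k!}\prod_{i=1}^kW_z(x,u_i)\,dx .
\]
Let $\bar H_k$ be the same integral with each $W_z(x,u_i)$ replaced by $W_z(x,u_i)-G_z(x)$. Expanding the products in $\hat F_t(z)$ around $G_z(x)$ gives the Hoeffding decomposition
\[
\hat F_t(z)-F_t(z)=\sum_{k=1}^n\binom nk^{-1}\sum_{\#S=k}\bar H_k\big((X_i)_{i\in S}\big).
\]
Terms with different sets $S$ are orthogonal. Also, $\bar H_k$ is obtained from $H_k$ by centring in each variable, which is an orthogonal projection. Hence
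\[
\|\hat F_t(z)-F_t(z)\|_2^2\le\sum_{k=1}^n\binom nk^{-1}\esp|H_k(X_1,\dots,X_k)|^2 .
\]
The function $H_k$ vanishes unless all its arguments lie in one cell, an event of probability at most $M(B/M)^k$. By \eqref{eq:der},
\[
|H_k|\le\frac{2\nu^\kappa}{M\,(2k)!}\Big(\frac{3bM}\eta\Big)^k .
\]
Using $\binom nk^{-1}\le(k/n)^k\le k!\,(e/n)^k$ and $(2k)!\ge(k!)^2$, we find
\[
\|\hat F_t(z)-F_t(z)\|_2^2\le\frac{4\nu^{2\kappa}}M\sum_{k\ge1}\frac{v^k}{(k!)^3}\le\frac{4\nu^{2\kappa}}M\,e^{3v^{1/3}},
\qquad v=\frac{9eb^2BM}{n\eta^2}.
\]
By \eqref{eq:scales}, $v\le18eb^2BA^{-2}\log^3\nu$. For $A$ large we thus have $3v^{1/3}\le2\kappa\log\nu$, and the variance is at most $4\nu^{4\kappa}/M$.

Cauchy's formula on $|z|=1/4$ and Minkowski's inequality now give
\[
\|T_D\hat F_t-T_DF_t\|_2\le\frac{2\nu^{2\kappa}}{\sqrt M}\sum_{j\le D}4^j
\le C\nu^{2\kappa-\gamma/4}\sqrt{\log\nu}\le C\nu^{-\kappa},
\]
because $4^D\le\nu^{\gamma/4}$ and $\gamma/4\ge8\kappa$. Together with \eqref{eq:bias}, this proves the claim.
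\end{proof}

\begin{prop}\label{prop:test}
If $A$ is large enough, then $\|(\theta-\hat\theta_2)_+\|_2\le C\alpha r_N$ and $\|(\hat\theta_2-\theta)_+\|_2\le C\alpha\,e_N(f)$.
\end{prop}

\begin{proof}
Let $\Omega=\{|\tilde\theta-\theta|\le A\zeta\}$. Since $\theta=\min g$, we have $|\tilde\theta-\theta|\le\|\hat g_M-g\|_\infty$. Apply Lemma~\ref{lem:kernel} with $y=6\log\nu$ to each of the $M$ cells and use \eqref{eq:scales}. This gives $\pr(\Omega^c)\le C\nu^{-5}$ when $A$ is large. The error $|\hat\theta_2-\theta|$ is at most $2A\zeta$ on $\Omega$, and at most $p$ everywhere. So $\Omega^c$ contributes at most $C\eta^2$ to the second moments below, and
\begin{equation}\label{eq:crude}
\|\hat\theta_2-\theta\|_2\le C\zeta .
\end{equation}

\emph{Underestimation.}
On $\Omega$, the inequality $\hat\theta_2<\theta$ requires $\hat\Lambda(t)>2$ for some $t\in\eta\mathbb Z\cap J\cap[\theta-2A\zeta,\theta]$. There are at most $2\log^2\nu+1$ such points, and $\Lambda(t)\le1$ at each of them. By Proposition~\ref{prop:Lambda} and Markov's inequality,
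\[
\esp(\theta-\hat\theta_2)_+^2\le C\zeta^2\nu^{-2\kappa}\log^2\nu+C\eta^2\le C\eta^2\le C\alpha^2r_N^2 .
\]

\emph{Overestimation.}
Fix $u\ge0$ and let $\lambda=|\{f\le u\}|$. We show that
\begin{equation}\label{eq:over}
\|(\hat\theta_2-\theta)_+\|_2\le C\alpha\{u+\rho_N(\lambda)\}.
\end{equation}
For $\lambda=0$, this follows from \eqref{eq:crude}. Otherwise put $a=\alpha u+\eta\log^2(8/\lambda)+\eta$.

Suppose that $a\le\zeta$, and choose $t^*\in\eta\mathbb Z\cap[\theta+a-\eta,\theta+a]$. For large $N$ we have $\zeta\le\alpha$, so $t^*\in J$. On $\{f\le u\}$, we have $(g-t^*)/\eta\le-\log^2(8/\lambda)$. The integrand of $\Lambda(t^*)$ is therefore at least $\cosh\log(8/\lambda)\ge4/\lambda$ on this set, and it is at least $-1$ elsewhere. Hence $\Lambda(t^*)\ge3$, and Proposition~\ref{prop:Lambda} gives $\pr(\hat\Lambda(t^*)\le2)\le C\nu^{-2\kappa}$.

On $\Omega\cap\{\hat\Lambda(t^*)>2\}$, either $t^*$ is one of the candidates in the definition of $\hat\theta_2$, or $t^*>\tilde\theta+A\zeta$. In both cases $\hat\theta_2\le t^*$. Since $a\ge\eta$,
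\[
\esp(\hat\theta_2-\theta)_+^2\le a^2+C\zeta^2\nu^{-2\kappa}+C\eta^2\le Ca^2 .
\]
If $a>\zeta$ we use \eqref{eq:crude} instead. Thus $\|(\hat\theta_2-\theta)_+\|_2\le C\min(a,\zeta)$ in all cases, and
\[
\min(a,\zeta)\le\alpha u+C\zeta\min\Big\{1,\frac{\log(e/\lambda)}{\log\nu}\Big\}^2 .
\]
This proves \eqref{eq:over}. We conclude by taking the infimum over $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\hat\theta=\min(\hat\theta_1,\hat\theta_2)$,
\[
|\hat\theta-\theta|\le(\theta-\hat\theta_1)_++(\theta-\hat\theta_2)_++\min_{j=1,2}(\hat\theta_j-\theta)_+ .
\]
Propositions~\ref{prop:rwk}, \ref{prop:soft} and~\ref{prop:test} therefore give the risk bound for large $N$ and any deterministic $p$ satisfying \eqref{eq:p}.

We turn to $p=\hat p$. Let $Y=\|\hat g_{m_0}-K_{m_0}g\|_\infty$. By Lemma~\ref{lem:kernel},
\[
\esp Y^4\le Cn^{-2},\qquad\big|1-\inf\hat g_{m_0}-\alpha\big|\le\alpha/4+Y .
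\]
Also $n^{-1/2}\le\alpha$. On $\{Y\le\alpha/4\}$, the value $\hat p$ is thus one of the at most three powers of $2$ in $[\alpha,6\alpha]$. The risk on this event is at most the sum of the risks for these deterministic values.

For the complement, we use the bounds $|\hat f-f|\le B$ and $|\hat\theta-\theta|\le\hat p+\alpha\le C(\alpha+Y)$, which always hold. The event $\{Y>\alpha/4\}$ then contributes at most $C\alpha^{-4}\esp Y^4\le CN^{-2}\le Cr_N^2$. The same two bounds show that the left side in the theorem is at most $C$ for every $N\ge3$. This covers bounded values of $N$.

For $f\in\F_\lambda$, taking $u=0$ gives $e_N(f)\le\rho_N(\lambda)$. For $f\in\mathcal G_\Gamma$, we split the numerator of $s_N(f)^2$ over the sets $\{f\le r_N\}$ and $\{2^jr_N<f\le2^{j+1}r_N\}$, $j\ge0$. It is at most
\[
r_N^2\,\mu(f\le r_N)\Big(1+\sum_{j\ge0}(4\Gamma)^{j+1}e^{-2^j}\Big).
\]
The denominator is at least $e^{-1}\mu(f\le r_N)$. Hence $s_N(f)\le C_\Gamma r_N$.
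\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf2}

We use the usual reduction to testing. Suppose that two priors give laws of the sample within total variation distance $1/4$. Suppose also that, for $\epsilon\in\{0,1\}$, prior $\epsilon$ puts mass at least $7/8$ on admissible parameters at which the target equals $y_\epsilon$. Given an estimator, consider the test that selects the nearer of $y_0$ and $y_1$. Its two error probabilities sum to at least $3/4$, of which the remaining parameters account for at most $1/4$. So the test errs with probability at least $1/4$ at some admissible parameter, and
\begin{equation}\label{eq:reduction}
\text{the maximal quadratic risk is at least }(y_1-y_0)^2/16 .
\end{equation}

Let $I$ be the interval in \textbf{(H)}, and let $I'$ be an interval of positive length on which $f_0\ge1/2$. Below, $c_0\in(0,1)$ is a small constant and $N$ is large.

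\paragraph*{The term $r_N$.}
Let $x_1$ be the centre of $I'$. Take a smooth, compactly supported function $\phi$ with $\phi(0)=1$ and $\int\phi=0$, and put
\[
f_1(x)=f_0(x)+c_0\,r_N\,\phi\big(N^\gamma(x-x_1)\big).
\]
Both $f_0$ and $f_1$ belong to $\F_\lambda$. The $\chi^2$ divergence between $\theta_0+\alpha_0f_1$ and $\theta_0+\alpha_0f_0$ is at most $Cc_0^2\alpha_0^2r_N^2N^{-\gamma}=Cc_0^2/n$. For small $c_0$, the two laws of the sample are therefore within total variation distance $1/4$. Since $f_1(x_1)-f_0(x_1)=c_0r_N$, the bound $cr_N^2$ follows from \eqref{eq:reduction}.

\paragraph*{The term $\rho_N(\lambda)$: construction.}
We need the following lemma, proved in Appendix~\ref{sec:app}.

\begin{lem}\label{lem:priors}
Let $d\ge1$ be an integer, $q\in(0,1)$ and $t=\{\log(1/q)/(2d)\}^2$. There are probability measures $\pi_0$ on $[0,1]$ and $\pi_1$ on $\{-t\}\cup[0,1]$ that have the same first $d$ moments and satisfy $\pi_0(\{0\})\ge q$ and $\pi_1(\{-t\})\ge q$.
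\end{lem}

Fix $\bar\lambda<\lambda_1<\lambda_2<|I|$, and set
\[
M=\lceil(N/\log N)^\gamma\rceil,\quad a=c_0M^{-\beta},\quad d=\lceil\log N\rceil,\quad q=\max\{\lambda/\lambda_1,M^{-1/2}\}.
\]
Let $t,\pi_0,\pi_1$ be given by the lemma. Then $t\le1$ and $c\psi_N\le a\le\psi_N$. Since $\lambda\le\bar\lambda<\lambda_1$, we have $\log(1/q)\ge c\min\{\log(e/\lambda),\log N\}$. Therefore
\begin{equation}\label{eq:gap}
c\,\rho_N(\lambda)\le at\le\psi_N .
\end{equation}

Choose a smooth function $0\le\varphi\le1$ with support in $(0,1)$, equal to $1$ on an interval of length $\lambda_2/|I|$. Divide each of $I$ and $I'$ into $M$ equal intervals. Let $\varphi_j$ and $\tilde\varphi_j$ be the copies of $\varphi$ on the $j$th interval of $I$ and of $I'$, obtained by an affine change of variable. For $\xi\in[-1,1]^M$, put
\[
u_j=a\Big(\varphi_j-\frac{|I|}{|I'|}\tilde\varphi_j\Big),\qquad
h_\xi=f_0+\sum_{j=1}^M\xi_ju_j,\qquad g_\xi=\theta_0+\alpha_0h_\xi .
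\]
The $u_j$ have integral zero and disjoint supports. For $k\in\{l,l+1\}$, the $k$th derivative of $\sum_j\xi_ju_j$ is bounded by $CaM^k$. Its Hölder constant is thus at most $CaM^\beta=Cc_0$. For small $c_0$, the function $h_\xi$ has Hölder constant at most $(L+L_0)/2$ and is positive on $I'$, and $g_\xi$ is a density bounded below by $\delta/2$.

For $\epsilon\in\{0,1\}$, draw $\xi$ from $\pi_\epsilon^{\otimes M}$. By Chebyshev's inequality and $qM\ge\sqrt M$, with probability at least $7/8$ there are at least $(\lambda_1/\lambda_2)qM$ coordinates equal to $-\epsilon t$. On this event $\min h_\xi=-\epsilon at$, and the minimum is attained on intervals of total length at least $\lambda_1q\ge\lambda$. Hence $g_\xi$ has the form~\eqref{eq:model} with
\begin{equation}\label{eq:pairs}
\theta_\xi=\theta_0-\epsilon\alpha_0at\in\Theta,\qquad
f_\xi=\frac{h_\xi+\epsilon at}{1+\epsilon at}\in\F_\lambda .
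\end{equation}
Let $x_0$ be an endpoint of $I$. Then $h_\xi(x_0)=0$. So $f_\xi(x_0)$ equals $0$ for $\epsilon=0$, and equals $at/(1+at)\ge at/2$ for $\epsilon=1$. In view of \eqref{eq:reduction} and \eqref{eq:gap}, it remains to compare the two laws of the sample.

\paragraph*{The term $\rho_N(\lambda)$: total variation.}
We change the prior from $\pi_0$ to $\pi_1$ one coordinate at a time. Fix $j$ and the coordinates other than $\xi_j$. Let $g^\circ$ be the density $g_\xi$ with $\xi_j=0$, and let $v=\alpha_0u_j/g^\circ$. Under $g^\circ$, the variable $v(X_1)$ is centred, and for small $c_0$,
\[
n\,\esp v(X_1)^2\le\frac{CNa^2}M\le Cc_0^2\log N\le e^{-4}d .
\]
The likelihood ratio of the sample with respect to $g^\circ$ is
\[
\prod_{i=1}^n\{1+\xi_jv(X_i)\}=\sum_{k=0}^n\xi_j^kS_k,
\]
where $S_k$ is the $k$th elementary symmetric polynomial in $v(X_1),\dots,v(X_n)$. The $S_k$ are orthogonal under $g^\circ$, and for $k>d$,
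\[
\esp S_k^2=\binom nk\big(\esp v(X_1)^2\big)^k\le\Big(\frac{e^{-3}d}k\Big)^k\le e^{-3k}.
\]
The moments of $\pi_0$ and $\pi_1$ agree up to order $d$, and differ by at most $2$ at higher orders. By the Cauchy--Schwarz inequality, the two mixtures over $\xi_j$ are within total variation distance
\[
\Big(\sum_{k>d}e^{-3k}\Big)^{1/2}\le N^{-3/2}.
\]
This bound is preserved by averaging over the other coordinates. Summing over $j$ gives a total distance of at most $MN^{-3/2}\le N^{-1/2}\le1/4$. \qed

\subsection{Other proofs}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, apply Theorem~\ref{thm:lower} with $\theta_0=1/2$ or $\theta_0=1-\alpha_n$, and use $\F_{\bar\lambda}\subset\mathcal G_\Gamma$. Since $\psi_n=r_n(\log n)^{\beta\gamma}$, the relation $\rho_n(\lambda)=O(r_n)$ is equivalent to $\log(e/\lambda)=O((\log n)^{1-\beta\gamma/2})$. This is \eqref{eq:threshold}.
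\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Let $\mathcal S$ be the set of pairs $(\theta,f)$ such that $\delta<\theta<1-\delta$, $f\in\Sigma(\beta,L')$ for some $L'<L$, and $f$ vanishes on an interval of positive length. It is nonempty by \textbf{(H)}. Its closure $\bar{\mathcal S}$ in $\mathbb R\times C([0,1])$ is complete, and lies in $[\delta,1-\delta]\times\F_0$ by the Arzelà--Ascoli theorem. By Fatou's lemma, the sets
\[
E_k=\Big\{(\theta,f)\in\bar{\mathcal S}:\ \sup_x\esp_{\theta,f}|\tilde f_n(x)-f(x)|^2\le kv_n^2\ \text{ for all }n\ge k\Big\}
\]
are closed. If the claim fails, they cover $\bar{\mathcal S}$. By Baire's theorem, some $E_k$ then contains a relative neighbourhood of a point $(\theta_0,f_0)\in\mathcal S$.

Apply the second construction of Section~\ref{sec:pf2} to this pair, with $\lambda=0$ and a small enough $\bar\lambda$. For large $n$, the pairs~\eqref{eq:pairs} belong to $\mathcal S$ and are within $O(\psi_n)$ of $(\theta_0,f_0)$. They therefore belong to $E_k$. At one of them the risk is at least $c\psi_n^2$, with $c>0$ independent of $n$. This contradicts $v_n=o(\psi_n)$.
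\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adapt}]
Define $l$, $b$, $B$ and the kernels from $(\beta^*,L^*)$. Lemma~\ref{lem:kernel} remains valid for all $\beta\le\beta^*$ and $L\le L^*$, with the same proof. Let $k$ range over the powers of $2$ in $[1,n/\log n]$, and put $w_k=C_2\sqrt{k\log n/n}$. For a large enough $C_2=C_2(l,B)$, the event
\[
\{\|\hat g_k-K_kg\|_\infty\le w_k\text{ for all }k\}
\]
has probability at least $1-Cn^{-3}$.

Let $\hat k$ be the smallest $k$ such that $\|\hat g_k-\hat g_{k'}\|_\infty\le4w_{k'}$ for all $k'\ge k$. Let $k^*$ be the smallest $k$ with $2bLk^{-\beta}\le w_k$. It exists for large $n$, and $w_{k^*}\le C\psi_n$. On the above event, $\hat k\le k^*$, and so $\|\hat g_{\hat k}-g\|_\infty\le6w_{k^*}$.

Let $\check\theta$ be the projection of $\inf\hat g_{\hat k}$ onto $[\delta,1-\delta]$. Estimate $f(x)$ by the projection of $(\hat g_{\hat k}(x)-\check\theta)/(1-\check\theta)$ onto $[0,B]$. The error is at most $\min\{B,C\|\hat g_{\hat k}-g\|_\infty\}$, which proves the claim.
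\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lfdr}]
The map $(t,y)\mapsto t/(t+y)$ is Lipschitz on $[\delta,1]\times[0,\infty)$. Hence
\[
|\widehat{\lfdr}(x)-\lfdr(x)|\le C\big(|\hat\theta-\theta|+\alpha|\hat f(x)-f(x)|\big),
\]
and Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, apply \eqref{eq:reduction} to the two constructions of Section~\ref{sec:pf2}. In the first, the two values of $\lfdr(x_1)$ differ by at least $\delta B^{-2}c_0\alpha_0r_N$. In the second, the two values of $\lfdr(x_0)=\theta_\xi/\theta_0$ differ by at least $\alpha_0at$.
\end{proof}

\appendix
\section{Proofs of technical lemmas}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:kernel}}

Let $\mathcal L_0,\dots,\mathcal L_l$ be the orthonormal Legendre polynomials on $[0,1]$, which satisfy $|\mathcal L_j|\le\sqrt{2j+1}$. For $x$ and $u$ in a cell $I$ with left endpoint $x_I$,
\[
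K_k(x,u)=k\sum_{j=0}^l\mathcal L_j\big(k(x-x_I)\big)\,\mathcal L_j\big(k(u-x_I)\big).
\]
The properties of the kernel follow, and $K_k$ has operator norm at most $b$ on $\mathbb L_\infty(I)$. On $I$, the function $f$ is within $Lk^{-\beta}$ of a Taylor polynomial, which $K_k$ reproduces. Hence
\[
\|K_kf-f\|_\infty\le(1+b)Lk^{-\beta}\le2bLk^{-\beta}.
\]
This gives the bias bound, as $K_kg-g=\alpha(K_kf-f)$. For $k=1$ it also gives $f\le B$, since $|K_1f|\le b$.

Finally, $\sup_I|\hat g_k-K_kg|$ is at most a constant times the largest absolute value of the $l+1$ centred averages of the variables $k\,\mathcal L_j(k(X_i-x_I))\mathbf 1_I(X_i)$. These variables are bounded by $Ck$ and have variance at most $Ck$. Bernstein's inequality concludes. \qed

\subsection{Proof of Lemma~\ref{lem:Phi}}

For $k\ge1$, let $\Psi_k(w)=\int_0^1\cos(s\sqrt w)(1-s^2)^{k-1}ds$. We have $\Phi'=-\Psi_1/2$, and an integration by parts gives $\Psi_k'=-\Psi_{k+1}/(4k)$. So $\Phi^{(k)}$ is a multiple of $\Psi_k$, and evaluation at $0$ yields
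\[
\Phi^{(k)}(w)=(-1)^k\frac{k!}{(2k)!}\,\frac{\Psi_k(w)}{\Psi_k(0)} .
\]
The function $(\operatorname{Im}\sqrt w)^2=(|w|-\operatorname{Re}w)/2$ is $1$-Lipschitz and vanishes on $\mathbb R_+$. It is thus at most $\dist(w,\mathbb R_+)$. Since $|\cos y|\le e^{|\operatorname{Im}y|}$, we get for all $k\ge0$
\begin{equation}\label{eq:Phik}
|\Phi^{(k)}(w)|\le\frac{k!}{(2k)!}\exp\sqrt{\dist(w,\mathbb R_+)} .
\end{equation}

Now let $k\le n$ and $|w|\le n/2$. The power series of $\Phi$ gives
\[
\frac{(2k)!}{k!}\,|\Phi^{(k)}(w)-\Phi_n^{(k)}(w)|\le\sum_{j>n}\frac{|w|^{j-k}}{(j-k)!}\prod_{h=k+1}^j\frac1{4h-2}.
\]
With $i=j-k$, we have $\prod_{h=k+1}^j(4h-2)\ge2^i\binom ji\,i!\ge(2j/e)^i$. The right side is therefore at most
\[
\sum_{i>n-k}\frac{(e/4)^i}{i!}\le e^{e/4}-1<1 .
\]
With \eqref{eq:Phik}, this proves the first claim. For $k=0$, the same sum is at most $\sum_{i>n}1/i!\le1/n!$. \qed

\subsection{Proof of Lemma~\ref{lem:priors}}

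Let $T$ be the Chebyshev polynomial of degree $d$, and let $0=y_0<\dots<y_d=1$ be the points with $T(1-2y_k)=(-1)^k$. By Lagrange interpolation, every polynomial $P$ of degree at most $d$ satisfies
\begin{equation}\label{eq:lagrange}
P(-t)=\sum_{k=0}^d\omega_kP(y_k),\qquad\omega_k=\prod_{j\ne k}\frac{y_j+t}{y_j-y_k}.
\end{equation}
The weight $\omega_k$ has sign $(-1)^k$, and $\omega_0\ge1$. Taking $P=1$ and then $P(y)=T(1-2y)$ gives $\sum_k\omega_k=1$ and
\[
\sum_k|\omega_k|=T(1+2t)=\cosh\big(2d\operatorname{arsinh}\sqrt t\big)\le e^{2d\sqrt t}=1/q .
\]
It follows that
\[
Z:=\sum_{k\text{ even}}\omega_k=1+\sum_{k\text{ odd}}|\omega_k|\le1/q .
\]
Let $\pi_0$ put mass $\omega_k/Z$ at $y_k$ for even $k$. Let $\pi_1$ put mass $1/Z$ at $-t$, and mass $|\omega_k|/Z$ at $y_k$ for odd $k$. These are probability measures with the required atoms. Their first $d$ moments agree by \eqref{eq:lagrange}. \qed

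\end{document}
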